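# EXACT ACCURACY LIMIT FOR ROBUST STABILIZATION OF MINIMUM-PHASE PLANTS UNDER SINUSOIDAL MEASUREMENT NOISES OF ARBITRARY AMPLITUDE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A scalar linear plant is driven by an arbitrary bounded disturbance $f$. Its measurement noise is a sum of sinusoids of unknown number, amplitudes and frequencies, and only a lower bound $\omega$ on the frequencies is known. We find the best steady-state accuracy of stabilization. It equals $\beta\sup|f|$, where $\beta$ is the Bohr–Favard constant of the plant, and it does not depend on the noise amplitudes. The plant is assumed to be minimum phase, with known order, relative degree and gain sign, with parameters in a known compact set, and without pole-zero cancellations or poles at admissible noise frequencies. One nonlinear controller approaches the limit, within any prescribed tolerance, for all plants of the set. In contrast, the amplitude-independent accuracy of a linear controller, even a time-varying one, is no better than that of the uncontrolled plant. For a chain of integrators we also find, up to constant factors, the least filtering error at all times beyond a polynomial in the number of sinusoids.

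## 1. INTRODUCTION

An output feedback for an uncertain plant has to react quickly to disturbances and, at the same time, ignore fast oscillations of the sensor signal. A basic question is how much accuracy this conflict costs.

High-gain observers (Esfandiari and Khalil, 1992) compensate disturbances but amplify noise (Vasiljevic and Khalil, 2008). Their response to high frequencies was reduced by additional dynamics in (Astolfi and Marconi, 2015; Astolfi et al., 2021), and sliding-mode differentiators with built-in filters were designed in (Levant and Livne, 2020). For noise that is only bounded, optimal differentiators were obtained in (Seeber and Haimovich, 2023, 2026). In these works the error bound grows with the noise amplitude.

In (Furtat and Nekhoroshikh, 2016) a cascade of first-order filters is placed before a high-gain control law, with the aim of treating noise and disturbance independently. The main noise model there is a finite sum of sinusoids. The resulting error bound is again linear in their amplitudes, and a stronger filter adds lag, which restricts the loop gain.

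Sinusoids of unknown frequencies can also be cancelled adaptively (Bodson and Douglas, 1997; Marino et al., 2008; Li and Weiss, 2026). They can be recovered in mean square without any separation of frequencies (Harchaoui et al., 2015; Chen et al., 2016). However, we know of no result that gives the optimal peak error when an arbitrary bounded disturbance acts together with an unknown number of sinusoids.

Here we solve the problem of (Furtat and Nekhoroshikh, 2016) for such noise exactly, under the assumptions of Section 2. We show that

1) the best steady-state accuracy is a Bohr–Favard constant times the disturbance bound, whatever the number and the amplitudes of the sinusoids;

2) this accuracy can be approached arbitrarily closely without knowing the plant parameters or the disturbance bound, also for almost periodic noise;

3) no linear controller has an amplitude-independent accuracy better than that of zero control;

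4) for $n$ integrators, $|f|\le L$ and $\nu$ sinusoids, the least filtering error at time $t$ is of order $L\omega^{-n}\ln^n(e+\nu/\ln\omega t)$ once $\omega t$ exceeds a constant times $\nu^6$.

The main tool is a new Bohr–Favard inequality on a finite interval. It holds up to the ends of the interval with an almost sharp constant, uniformly in the amplitudes and frequencies.

Section 2 states the problem. Sections 3 and 4 construct the filter and the controller. Section 5 proves the limits of accuracy, Section 6 evaluates them for an example, and Section 7 concludes.

## 2. PROBLEM STATEMENT

The plant is described by

$$Q(p)z(t)=kR(p)u(t)+f(t),\qquad y(t)=z(t)+w(t),\qquad t\ge0. \tag{1}$$

Here $p=d/dt$, the real monic polynomials $Q$ and $R$ have known degrees $n>m$, and $\gamma=n-m$. The disturbance $f$ and the noise $w$ are bounded and measurable. Equation (1) is realized in observer canonical form with an arbitrary initial state. The vector $\theta$ of the coefficients of $Q$ and $kR$ lies in a known compact set $\Xi$.

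Let $\omega>0$ be known. Denote by $W_\nu$ the set of signals

$$v(t)=\sum_{i=1}^{\nu}A_i\sin(\omega_it+\varphi_i),\qquad \omega_i\ge\omega, \tag{2}$$

and put $W_0=\{0\}$, $W=\bigcup_\nu W_\nu$. We write $\|g\|_I=\sup_I|g|$ and omit $I$ if it is the whole domain of $g$. By almost periodicity, $\|v\|=\overline{\lim}_{t\to\infty}|v(t)|$ for $v\in W$. Let

$$d(w)=\inf_{v\in W}\|w-v\|_{[0,\infty)}.$$

This distance vanishes on $W$. By the approximation theorem for almost periodic functions, it also vanishes for every Bohr almost periodic noise with no frequencies in $(-\omega,\omega)$.

We use two assumptions, each required for all $\theta\in\Xi$.

**A1.** $Q(\mathrm i\xi)\ne0$ for real $\xi$ with $|\xi|\ge\omega$.

**A2.** $k>0$, $R$ is Hurwitz, and $Q$, $R$ are coprime.

A controller is any causal map $y\mapsto u$ for which the closed loop has a unique solution on each interval $[0,t]$. Given $L>0$, we ask for which $\delta$ some controller ensures

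$$\overline{\lim_{t\to\infty}}\,|z(t)|<\delta \tag{3}$$

for all $\theta\in\Xi$, all initial states, all $\|f\|\le L$ and all $w\in W$.

The answer involves the constant

$$\beta(Q)=\sup\{\|v\|:\ v\in W,\ \|Q(p)v\|\le1\}. \tag{4}$$

The sharp inequality of Bohr (1935) and Favard (1936) states that

$$\beta(p^n)=\frac{\kappa_n}{\omega^n},\qquad \kappa_n=\frac4\pi\sum_{l=0}^\infty\frac{(-1)^{l(n+1)}}{(2l+1)^{n+1}}. \tag{5}$$

Theorems 3 and 4 show that, under A1 and A2, goal (3) is achievable for $\delta>L\max_\Xi\beta(Q)$ and is not achievable for $\delta<L\max_\Xi\beta(Q)$. Assumption A1 is necessary, since otherwise $\beta(Q)=\infty$.

Proper transfer functions act with zero initial state unless stated otherwise. For a stable $G$, the symbol $\|G\|_1$ denotes the total variation of its impulse response, including the direct term.

## 3. FILTERING ALGORITHM FOR SINUSOIDAL NOISES

Fix $\varepsilon>0$, a small $\mu>0$ and a large $K>1$. For $\theta\in\Xi$ form the residual

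$$g_\theta=V_\theta y-\frac{kR(p)}{(\mu p+1)^n}u,\qquad V_\theta=\frac{Q(p)}{(\mu p+1)^n}. \tag{6}$$

For $v\in W$, let $\bar V_\theta v\in W$ be the steady-state response of $V_\theta$ to $v$. Put $b_\theta=\beta(Q)+\varepsilon$ and $I_j=[j/2,j]$. Let $\nu_j$ be the largest integer $\nu\ge0$ with $K^{2\nu}\le j/2$, or zero if there is none. Set $\hat w=0$ on $[0,1)$, and for $t\in[j,j+1)$, $j\ge1$, set

$$\hat w(t)=\inf_{v\in W_{\nu_j}}\Big\{v(t)+b_\theta\|g_\theta-\bar V_\theta v\|_{I_j}\Big\}. \tag{7}$$

The filter output is $\hat y=y-\hat w$. On $[j,j+1)$ the signal $\hat w$ uses only data up to time $j$. It is measurable, being an infimum of continuous functions.

Formula (7) is the Lipschitz extension formula of McShane (1934), applied in the spirit of set-membership estimation (Milanese and Vicino, 1991). It works because of the following inequality.

*Theorem 1.* Let A1 hold. There is $C_0=C_0(\Xi,\omega)$, and for each $\varepsilon>0$ there is $K>1$, with the following property. If $\theta\in\Xi$, $\nu\ge1$, $v\in W_\nu$, the closed interval $I$ has length $|I|\ge K^\nu$, and $\operatorname{dist}(t,I)\le1$, then

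$$|v(t)|\le(\beta(Q)+\varepsilon)\|Qv\|_I,\qquad |v^{(i)}(t)|\le C_0\|Qv\|_I,\quad i=1,\dots,n. \tag{8}$$

*Proof of Theorem 1.* We use Turán's lemma (see Nazarov, 1994). There is an absolute constant $c_T\ge1$ such that every linear combination $v$ of $q$ exponentials $e^{\mathrm i\xi t}$ with real $\xi$ satisfies

$$\|v\|_{I'}\le\big(c_T|I'|/|I|\big)^{q}\|v\|_I\qquad\text{for all intervals } I\subset I'. \tag{9}$$

The first lemma replaces the exponential factor in (9) by any number above one, provided that $I'$ is only slightly longer than $I$.

Lemma 1. *There is an absolute constant $c_0\ge1$ such that, if $\Gamma>1$, $\Delta>0$ and*

$$|I|\ge c_0\nu^2\Big(\frac{\Gamma+1}{\Gamma-1}\Big)^{2\nu}\Delta, \tag{10}$$

*then $|v(t)|\le\Gamma\|v\|_I$ for all $v\in W_\nu$ and all $t$ with $\operatorname{dist}(t,I)\le\Delta$.*

*Proof.* Let $X$ be the real span of the sines and cosines with the frequencies of $v$, and let $q=\dim X\le2\nu$. The sets $B(s)=\{x\in X:\|x\|_{[0,s]}\le1\}$ are symmetric convex bodies that shrink as $s$ grows. By (9),

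$$\operatorname{vol}B(|I|/2)\le(2c_T)^{q^2}\operatorname{vol}B(|I|).$$

Put $\lambda=(\Gamma-1)/(\Gamma+1)$. Suppose that some $x\in B(s)$ has $\|x\|_{[0,s+\Delta]}>\Gamma$. By convexity, the set $(1-\lambda)x+\lambda B(s+\Delta)$ lies in $B(s)$. It is disjoint from $B(s+\Delta)$, because the norms of its elements on $[0,s+\Delta]$ exceed $(1-\lambda)\Gamma-\lambda=1$. Hence

$$\operatorname{vol}B(s)\ge(1+\lambda^q)\operatorname{vol}B(s+\Delta).$$

Let $J=\lfloor|I|/(2\Delta)\rfloor$. If this occurred for every $s=|I|/2+l\Delta$, $0\le l<J$, we would have $J\lambda^q\ln2\le q^2\ln(2c_T)$. For large $c_0$ this contradicts (10).

So there is $s\le|I|$ such that $\|x\|_{[0,s+\Delta]}\le\Gamma\|x\|_{[0,s]}$ for all $x\in X$. The space $X$ is invariant under shifts and time reversal, so this inequality can be applied at either end of $I$. ∎

In the rest of the proof of Theorem 1, $C$ denotes constants that depend only on $\Xi$ and $\omega$.

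Lemma 2. *The function $\beta$ is finite and continuous on $\Xi$. There is $\sigma_0\in(0,\min\{1,\omega/4\}]$ such that, for $0\le\sigma\le\sigma_0$, every finite sum $x$ of sinusoids with frequencies at least $\omega-\sigma$ satisfies*

$$\|x^{(i)}\|\le C\|Qx\|\quad(0\le i\le n),\qquad \|x\|\le(\beta(Q)+C\sigma)\|Qx\|. \tag{11}$$

*Proof.* By compactness, choose $\sigma_0$ so that $Q(\mathrm i\xi)\ne0$ for $|\xi|\ge\omega-2\sigma_0$ and all $\theta\in\Xi$. Take a smooth even function $\chi$ that vanishes for $|\xi|\le\omega-2\sigma_0$ and equals one for $|\xi|\ge\omega-\sigma_0$.

For $i<n$, the function $\chi(\xi)(\mathrm i\xi)^i/Q(\mathrm i\xi)$ and its derivative are bounded in $L^2$, uniformly on $\Xi$. It is therefore the Fourier transform of a kernel with $L^1$ norm at most $C$. The convolution of this kernel with $Qx$ is $x^{(i)}$. This proves the first inequality for $i<n$, and the case $i=n$ follows because $Q$ is monic.

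Consequently $\beta(Q)\le C$. Also, for each polynomial $\tilde Q$ of degree at most $n$,

$$\|\tilde Qx\|\le(1+C|\tilde Q-Q|)\|Qx\|,$$

where $|\tilde Q-Q|$ is the distance between coefficient vectors. This gives the continuity of $\beta$. Finally, let $a=\omega/(\omega-\sigma)$. Then $x(a\,\cdot)\in W$, so $\|x\|\le\beta(Q)\|Q(ap)x\|\le\beta(Q)(1+C\sigma)\|Qx\|$. ∎

Inequalities (11) also hold if $x$ and all its derivatives are $O(t^{-2})$ and the Fourier transform of $x$ has compact support in $\{|\xi|\ge\omega-\sigma\}$. Indeed, the periodization $\sum_lx(t+lP)$ is a finite sum of sinusoids with such frequencies, and the norms in (11) converge to those of $x$ as $P\to\infty$. The Bohr–Favard inequality extends in the same way.

We now localize $v$. Take $\Gamma>1$, $0<\sigma\le\sigma_0$ and $\Delta=8c_T\nu/\sigma$, and let $I$ satisfy (10). For $t_0\in I$ put

$$\psi(t)=\operatorname{sinc}^{2\nu}\frac{\sigma(t-t_0)}{2\nu},\qquad \Omega(t)=\Big(\frac{2c_T|t-t_0|}{\Delta}\Big)^{2\nu},$$

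where $\operatorname{sinc}s=(\sin s)/s$. The spectrum of $\psi$ lies in $[-\sigma,\sigma]$, $\psi(t_0)=1$, and $|\psi|\le\min\{1,1/\Omega\}$.

For complex $s$ we have $|\operatorname{sinc}s|\le e^{|\operatorname{Im}s|}\min\{1,1/|s|\}$. Cauchy's estimate on discs of radius $1/\sigma$ then gives $|\psi^{(i)}|\le e\,i!\,\sigma^i$ everywhere, and $|\psi^{(i)}|\le e\,i!\,\sigma^i/\Omega$ for $|t-t_0|\ge\Delta$.

Let $x\in W_\nu$. For $|t-t_0|\le\Delta$, Lemma 1 gives $|x(t)|\le\Gamma\|x\|_I$. For $|t-t_0|\ge\Delta$, inequality (9) and $|I|\ge\Delta$ give $|x(t)|\le\Omega(t)\|x\|_I$. Thus, on the whole line,

$$\|\psi x\|\le\Gamma\|x\|_I,\qquad \|\psi^{(i)}x\|\le e\,i!\,\sigma^i\Gamma\|x\|_I. \tag{12}$$

Put $N=\max_{0\le i\le n}\|v^{(i)}\|_I$. The Leibniz rule and (12) yield

$$\|Q(\psi v)-\psi Qv\|\le C\sigma\Gamma N. \tag{13}$$

Moreover, $|(\psi v)^{(i)}(t_0)-v^{(i)}(t_0)|\le C\sigma N$ for $i\le n$. Apply (11) to $\psi v$ and take the supremum over $t_0\in I$. The result is $N\le C\Gamma\|Qv\|_I+C\sigma\Gamma N$. If $\sigma\Gamma$ is below a constant depending only on $\Xi$ and $\omega$, the last term can be absorbed, and

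$$N\le C\Gamma\|Qv\|_I. \tag{14}$$

The second inequality in (11), together with (12)–(14), now gives

$$\|v\|_I\le(\beta(Q)+C\sigma)(\Gamma+C\sigma\Gamma^2)\|Qv\|_I.$$

Since $\Delta\ge1$, Lemma 1 extends this bound and (14) to $\operatorname{dist}(t,I)\le1$ at the cost of one more factor $\Gamma$. Choose $\Gamma\le2$ close to one and $\sigma$ small, independently of $\nu$. Then (8) holds, and the right side of (10) is at most $K^\nu$ for a suitable $K$. This completes the proof of Theorem 1.

*Theorem 2.* Let A1 hold and $\varepsilon>0$. There are $\mu$, $K$ and $C$ such that filter (6), (7), run with the true parameter $\theta\in\Xi$, satisfies

$$\overline{\lim_{t\to\infty}}\,|\hat y(t)-z(t)|\le(\beta(Q)+\varepsilon)\|f\|+C\,d(w) \tag{15}$$

for every initial state, every locally bounded measurable input $u$, and all bounded $f$ and $w$.

*Proof of Theorem 2.* Take $K$ from Theorem 1 with $\varepsilon/2$ in place of $\varepsilon$. Choose $\mu$ so that $((1+\mu)^n-1)C_0\le\varepsilon/2$. Every $v\in W_\nu$ can be written as $(\mu p+1)^nx$ with $x\in W_\nu$, and then $Qx=\bar V_\theta v$. Applying (8) to $x$, we obtain

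$$|v(t)|\le b_\theta\|\bar V_\theta v\|_I\qquad\text{if } |I|\ge K^\nu,\ \operatorname{dist}(t,I)\le1. \tag{16}$$

We claim that, for any $\theta\in\Xi$ used in (7),

$$|\hat w(t)-v(t)|\le b_\theta\|g_\theta-\bar V_\theta v\|_{I_j}\qquad\text{for all } v\in W_{\nu_j},\ t\in[j,j+1). \tag{17}$$

The upper bound on $\hat w-v$ follows from the definition. For the lower bound, let $v'\in W_{\nu_j}$. Then $v-v'\in W_{2\nu_j}$, and (16) gives

$$v(t)-v'(t)\le b_\theta\|g_\theta-\bar V_\theta v\|_{I_j}+b_\theta\|g_\theta-\bar V_\theta v'\|_{I_j}.$$

Rearranging and taking the infimum over $v'$ proves (17).

For the true parameter, (1) implies

$$g_\theta=V_\theta w+(\mu p+1)^{-n}f+\zeta, \tag{18}$$

where $\zeta$ solves $(\mu p+1)^n\zeta=0$ and is determined by the initial state of the plant. Fix $v\in W$. Then $v\in W_{\nu_j}$ for large $j$. The signals $\zeta$ and $V_\theta v-\bar V_\theta v$ decay exponentially, and $\|(\mu p+1)^{-n}\|_1=1$. Since $\hat y-z=w-\hat w$, relations (17) and (18) give

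$$\overline{\lim_{t\to\infty}}\,|\hat y-z|\le b_\theta\|f\|+(1+b_\theta\|V_\theta\|_1)\|w-v\|.$$

Taking the infimum over $v$ completes the proof of Theorem 2.

The right side of (15) does not involve $u$, and A2 was not used. For a known plant, the filter can therefore be designed separately from the feedback.

## 4. SYNTHESIS OF THE ROBUST CONTROLLER

Now let $\theta$ be unknown. We use a high-gain law of the type considered in (Furtat and Nekhoroshikh, 2016), with an added reference signal $y_r$:

$$u=-\alpha\frac{D(p)}{(hp+1)^\gamma}\,(y-y_r),\qquad D(p)=(p+1)^{\gamma-1}. \tag{19}$$

This law makes $y$ follow $y_r$, so $y_r$ should reproduce the noise. It is generated with the help of a large constant $\Lambda$ and a threshold $M$. Initially $M=0$, and $y_r=0$ on $[0,1)$. At each time $j=1,2,\dots$ compute

$$\rho_j=\min_{\theta\in\Xi}\|g_\theta\|_{[0,j]},$$

and let $\theta_j$ be the lexicographically first minimizer. Then proceed as follows.

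1) If $\rho_j>M$, replace $M$ by $2\max\{\rho_j,\|y_r\|_{[0,j)}\}$ and apply the test step $y_r=\Lambda M$ on $[j,j+1)$.

2) Otherwise put $y_r=\hat w$ on $[j,j+1)$, where $\hat w$ is given by (7) with $\theta=\theta_j$.

On each unit interval $y_r$ is bounded, measurable and fixed in advance, so the closed loop is well posed. No bound on $f$, on $w$ or on the number of sinusoids is used.

*Theorem 3.* Let A1 and A2 hold and $\varepsilon_0>0$. There are parameters $\varepsilon,\mu,K,\alpha,h,\Lambda$ and a constant $C$, depending only on $\Xi$, $\omega$ and $\varepsilon_0$, with the following property. For every $\theta\in\Xi$, every initial state of the plant, and all bounded $f$ and $w$, the closed-loop signals are bounded, finitely many test steps occur, and

$$\overline{\lim_{t\to\infty}}\,|z|\le(\beta(Q)+\varepsilon_0)\|f\|+C\,d(w),\qquad \overline{\lim_{t\to\infty}}\,|u|\le C\big(\|f\|+d(w)\big). \tag{20}$$

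*Proof of Theorem 3.* Fix a small $\varepsilon>0$ and take $\mu$, $K$ from the proof of Theorem 2.

*Step 1: the linear loop.* Put $a=\alpha k$ and $F=(hp+1)^{-\gamma}$. The polynomial $RD$ is monic and Hurwitz of degree $n-1$. Hence $Q/(RD)=p+P(p)$, where $P$ is proper and stable, and $\|P\|_1$ is bounded on $\Xi$. We have

$$Q+aRDF=RD\,(p+a)(1+E),\qquad E=\frac{P-a(1-F)}{p+a}.$$

Since $\|(1-F)/p\|_1=\gamma h$ and $\|p/(p+a)\|_1=2$,

$$\|E\|_1\le\|P\|_1/a+2a\gamma h.$$

Choosing $\alpha$ large and then $h$ small makes this norm as small as desired, uniformly on $\Xi$. The characteristic polynomial $(hp+1)^\gamma RD(p+a)(1+E)$ is then Hurwitz. Up to a decaying term, $z=T_\theta(y_r-w)+H_\theta f$, where

$$T_\theta=\frac{aF}{(p+a)(1+E)},\qquad H_\theta=\frac1{RD(p+a)(1+E)}.$$

We can thus fix $\alpha$ and $h$ so that

$$\|T_\theta\|_1\le1+\varepsilon,\qquad\|H_\theta\|_1\le\varepsilon\qquad\text{for all }\theta\in\Xi. \tag{21}$$

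From now on, the constants $C$ may depend on the parameters already chosen, but not on $\Lambda$.

The transfer function $G_\theta=(\mu p+1)^nH_\theta$ is proper and stable, with $\|G_\theta\|_1\le C$. Substitute (19) into (6) and apply $G_\theta$. This gives the identity

$$y=T_\theta y_r+G_\theta g_\theta, \tag{22}$$

which holds for every $\theta\in\Xi$, whether or not it is the true parameter.

*Step 2: the tests stop.* Denote the true parameter by $\theta^*$, and let $\beta$ be its constant (4). By (18), $g_{\theta^*}$ is bounded and independent of the control. So the nondecreasing sequence $\rho_j$ is bounded. It is positive at the first test and more than doubles from one test to the next. Hence there are finitely many tests.

Let $M$ be the final threshold. Then $\rho_j\le M$ for all $j$. Inequality (17) with $v=0$ gives $|y_r|\le CM$ outside the tests. Thus $y_r$ is bounded, and so are the signals of the stable loop (1), (19).

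*Step 3: a bound without identification.* By compactness, some $\theta'\in\Xi$ has $\|g_{\theta'}\|\le M$. Using (22) with $\theta'$, and then (19), we obtain

$$\overline{\lim_{t\to\infty}}\,(|y|+|u|)\le CM,\qquad \|y\|_{[0,1)}+\|u\|_{[0,1)}\le CM. \tag{23}$$

Fix $v\in W$ and write $L=\|f\|$, $N=\|w-v\|$. By (6) and (23), $\overline{\lim}\,|g_{\theta^*}|\le CM$. Therefore (18) gives

$$\|\bar V_{\theta^*}v\|=\overline{\lim_{t\to\infty}}\,|\bar V_{\theta^*}v|\le L+C(M+N).$$

From (16) and $z=y-w$ we conclude that, for some constant $C_1\ge1$,

$$\max\Big\{\|v\|,\ \overline{\lim_{t\to\infty}}\,|z|\Big\}\le(\beta+\varepsilon)L+C_1(M+N). \tag{24}$$

If $C_1M\le\varepsilon(L+N)$, then (23) and (24) give

$$\overline{\lim_{t\to\infty}}\,|z|\le(\beta+2\varepsilon)L+CN,\qquad \overline{\lim_{t\to\infty}}\,|u|\le C(L+N).$$

It remains to treat the case $L+N<C_1M/\varepsilon$. In this case $M>0$, so at least one test has occurred.

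*Step 4: the last test identifies the plant.* By (24), now $L+\|w\|\le CM$. The second inequality in (23), with (6) and (18), gives $\|\zeta\|_{[0,1)}\le CM$. The function $\zeta$ lies in a fixed finite-dimensional space of decaying analytic functions, so $\|\zeta\|\le CM$. Hence $\|g_{\theta^*}\|\le CM$.

Let the last test start at time $l$, and let $j\ge l+1$. Subtracting identities (22) for $\theta^*$ and $\theta_j$ gives

$$\|(T_{\theta^*}-T_{\theta_j})y_r\|_{[0,l+1]}\le CM.$$

We have $|y_r|\le M$ before time $l$, and $y_r=\Lambda M$ on $[l,l+1)$. So the step responses of $T_{\theta^*}$ and $T_{\theta_j}$ differ by at most $C/\Lambda$ on $[0,1]$.

The step response on $[0,1]$ depends continuously on $\theta$. By analyticity it determines $T_\theta$, and hence $kR/Q$. By coprimeness it determines $\theta$. A continuous injection of a compact set has a uniformly continuous inverse. Thus, for any $\eta>0$, one choice of $\Lambda$ ensures $|\theta_j-\theta^*|\le\eta$ for all $j\ge l+1$. This choice does not depend on the plant or the signals.

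*Step 5: the final accuracy.* By Lemma 2, we can take $\eta$ so small that $b_{\theta_j}\le\beta+2\varepsilon$. Let $\bar e=\overline{\lim}\,|y_r-w|$, which is finite by Step 2. Step 1 gives

$$\overline{\lim_{t\to\infty}}\,|z|\le(1+\varepsilon)\bar e+\varepsilon L,\qquad \overline{\lim_{t\to\infty}}\,|u|\le C(\bar e+L). \tag{25}$$

The signal $g_\theta-V_\theta w$ is affine in $\theta$, and its coefficients are outputs of fixed stable filters driven by $z$ and $u$. At $\theta^*$ it equals $(\mu p+1)^{-n}f+\zeta$. Also, $V_\theta v-\bar V_\theta v\to0$ uniformly on $\Xi$. Consequently,

$$\overline{\lim_{j\to\infty}}\,\|g_{\theta_j}-\bar V_{\theta_j}v\|_{I_j}\le L+CN+C\eta(\bar e+L).$$

Then (17) yields

$$\bar e\le N+(\beta+2\varepsilon)\big(L+CN+C\eta(\bar e+L)\big).$$

For small $\eta$ this implies $\bar e\le(\beta+3\varepsilon)L+CN$. Substitute this into (25). Since $\beta$ is bounded on $\Xi$, a sufficiently small $\varepsilon$ gives (20) with $N$ in place of $d(w)$, in both cases of Step 3. Taking the infimum over $v\in W$ completes the proof of Theorem 3.

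For $d(w)=0$ the noise disappears from both bounds in (20). In particular, $z\to0$ and $u\to0$ if $f=0$.

## 5. LIMITS OF ACCURACY

In this section the plant is fixed and may be known to the controller. We call a controller linear if the map $y\mapsto u$ is linear and, for each $t$, the value $z(t)$ depends continuously on $w\in C[0,t]$. This includes linear differential and delay controllers with locally bounded time-varying coefficients and zero initial state. Let $h_Q$ be the impulse response of $1/Q$.

*Theorem 4.* Suppose that a controller ensures (3), with a finite $\delta$, for all initial states, all $\|f\|\le L$ and all noises of the class indicated below.

(a) If the class is $W$, then $\delta\ge L\beta(Q)$.

(b) If the controller is linear and the class is $W_1$, then $\delta\ge L\int_0^\infty|h_Q(t)|\,dt$. In particular, $Q$ must be Hurwitz.

For Hurwitz $Q$, the bound in (b) is the worst-case accuracy obtained with $u=0$.

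*Proof of Theorem 4.* (a) We use the standard comparison of two indistinguishable motions. Let $z_0$ be the closed-loop output for zero initial state and $f=w=0$. Take $v\in W$ with $\|Qv\|\le L$. The signals

$$z=z_0\pm v,\qquad f=\pm Qv,\qquad w=\mp v,$$

with the corresponding initial states, solve the closed-loop equations with the same $y$ and $u$. For one of the two signs, $\overline{\lim}\,|z|\ge\overline{\lim}\,|v|=\|v\|$. Take the supremum over $v$.

(b) Let $Z\phi$ be the output for zero initial state, $f=0$ and $w=\phi$. For each integer $j\ge1$ there is a finite measure $m_j$ on $[-j,0]$ such that

$$(Z\phi)(j)=\int\phi(j+s)\,dm_j(s).$$

Put $\Phi_j(\lambda)=\int e^{\lambda s}dm_j(s)$. The amplitude of a sinusoidal noise is arbitrary, so linearity and (3) force $\Phi_j(\mathrm i\xi)\to0$ for every $|\xi|\ge\omega$.

Let $\phi$ have bounded continuous derivatives of orders $0,\dots,n$. Then $\phi+Z\phi$ is the output for $f=Q\phi$, $w=0$ and a suitable initial state. Hence the sequence $(Z\phi)(j)$ is bounded. The uniform boundedness principle gives $|(Z\phi)(j)|\le C\max_{i\le n}\|\phi^{(i)}\|$, and so $|\Phi_j(\mathrm i\xi)|\le C(1+|\xi|)^n$ for all real $\xi$.

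Each function $\Phi_j(\lambda)/(1+\lambda)^n$ is analytic and bounded for $\operatorname{Re}\lambda\ge0$. By the maximum principle, these functions are bounded there uniformly in $j$. The logarithms of their moduli do not exceed the Poisson integrals of their boundary values, which tend to $-\infty$ by Fatou's lemma. Thus $\Phi_j(\lambda)\to0$ for $\operatorname{Re}\lambda>0$. This is the classical Khinchin–Ostrowski argument.

Every smooth compactly supported $\phi$ can be written as $\phi(s)=\int e^{(1+\mathrm i\xi)s}a(\xi)\,d\xi$ with rapidly decreasing $a$. Dominated convergence gives $\int\phi\,dm_j\to0$.

Take an integer $J\ge1$ and a smooth $f_0$ supported in $(-J,0)$, with $\|f_0\|\le L$. Let $\phi=h_Q*f_0$. On $(-\infty,0]$ this function agrees with a smooth compactly supported one. For $j\ge J$, the disturbance $f_0(t-j)$, with zero initial state and no noise, therefore produces

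$$z(j)=\phi(0)+\int\phi\,dm_j\to\phi(0).$$

Now let $f(t)=\sum_{l\ge1}\pm f_0(t-lJ)$. Choose the signs successively so that the contribution of the $l$th term to $z(lJ)$ does not oppose that of the earlier terms. By causality, $\overline{\lim}\,|z|\ge|\phi(0)|$. The supremum of $|\phi(0)|$ over $J$ and $f_0$ is $L\int_0^\infty|h_Q|$. This completes the proof of Theorem 4.

Filter (7) needs a time exponential in $\nu$ before it takes $\nu$ sinusoids into account. The next theorem shows that exponential time is unavoidable for a chain of integrators. For the plant $z^{(n)}=u+f$, let $\mathcal E(t,\nu)$ be the least worst-case error of estimating $z(t)$ from $y$ and $u$ on $[0,t]$. The worst case is over all initial states, $\|f\|\le L$ and $w\in W_\nu$.

*Theorem 5.* There are $c,C>0$, depending only on $n$, such that for all $\nu\ge1$

$$c\,\frac L{\omega^n}\ln^n\Big(e+\frac{\nu}{\ln\omega t}\Big)\le\mathcal E(t,\nu)\le C\,\frac L{\omega^n}\ln^n\Big(e+\frac{\nu}{\ln\omega t}\Big). \tag{26}$$

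The upper bound holds for $\omega t\ge C\nu^6$. The lower bound holds for $\omega t\ge e$, and it also bounds the worst-case value of $|z(t)|$ under every controller.

*Proof of Theorem 5.* By scaling, let $L=\omega=1$. Define

$$S(t,\nu)=\sup\{|v(t)|:\ v\in W_\nu,\ \|v^{(n)}\|_{[0,t]}\le1\}.$$

The two motions in the proof of Theorem 4(a), restricted to $[0,t]$, show that $S(t,\nu)$ is a lower bound for both estimation and control.

Conversely, the data determine $g=y^{(n)}-u=w^{(n)}+f$ almost everywhere. If $S(t,2\nu)$ is finite, estimate $w(t)$ by

$$\inf_{v\in W_\nu}\Big\{v(t)+S(t,2\nu)\operatorname*{ess\,sup}_{[0,t]}|g-v^{(n)}|\Big\}.$$

The proof of (17) shows that the error is at most $S(t,2\nu)$. So it suffices to prove (26) for $S(t,\nu)$.

*Upper bound.* Let $v\in W_\nu$ and $\|v^{(n)}\|_{[0,t]}\le1$. Use the localization from the proof of Theorem 1 with $Q=p^n$, $I=[0,t]$, $t_0=t$ and

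$$\Gamma=2+24\nu/\ln t,\qquad\sigma=c_1/\Gamma^2,$$

where $c_1>0$ is a small constant. Since $\ln\frac{\Gamma+1}{\Gamma-1}\le\frac2{\Gamma-1}$ and $\Gamma\le26\nu$, the right side of (10) is at most $C\nu^5t^{1/6}$. Thus (10) holds for $t\ge C\nu^6$.

Put $x=\psi v$. We have $|\psi v^{(n)}|\le1$ on $I$. The same holds to the left of $I$, where $|\psi|\le1/\Omega$ and $|v^{(n)}|\le\Omega$. Hence (12)–(14) give

$$\|x\|\le C\Gamma^2,\qquad\|x^{(n)}\|_{(-\infty,t]}\le C.$$

Let $F=(4\pi p+1)^{-1}$ act by causal convolution on the whole line. The spectrum of $x$ avoids $(-1/2,1/2)$, so Bohr's inequality gives $\|Fx\|\le\pi\|pFx\|\le\|x\|/2$. Repeating this, $\|F^rx\|\le2^{-r}\|x\|$. The kernel of $(1-F^r)/p$ is causal and nonnegative, with integral $4\pi r$. Writing $x=(1-F^r)^nx+[1-(1-F^r)^n]x$, we obtain

$$|v(t)|=|x(t)|\le C(4\pi r)^n+C\,2^{n-r}\Gamma^2.$$

The choice $r=\lceil2\log_2\Gamma\rceil$ proves the upper bound.

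*Lower bound.* A single sinusoid gives $S\ge1$. We may therefore assume that $M=\lfloor\log_{128}(\nu/\ln t)\rfloor$ exceeds a large constant. Shift the time interval to $[-t,0]$.

Fix a smooth $\chi$ supported in $(-1,1)$, with $\chi(0)>0$ and $\|\chi^{(n)}\|\le1$. Put $\tau=M/8$ and $\phi(s)=\tau^n\chi(s/\tau)$. Let $U$ be the delay by $1/8$, and define

$$\phi_1=\Big[1-U^M\sum_{l=0}^{M-1}\binom{M+l-1}{l}(1-U)^l\Big]\phi.$$

Then $\phi_1=\phi$ on $(-\infty,0]$. The binomial coefficients are at most $2^{M+l-1}$, so the frequency response of the bracket has modulus at most $8^M$. For $|\xi|\le1$, the response of $1-U$ has modulus at most $1/8$, and the full series over $l\ge0$ sums to the response of $U^{-M}$. At these frequencies the bracket has modulus at most $2^{M-1}\sum_{l\ge M}4^{-l}\le2^{-M}$.

Remove the frequencies $|\xi|<1$ from $\phi_1$. This changes the function and its $n$th derivative by at most $C\tau^n2^{-M}\le1$. The result is

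$$v_0(s)=\int_1^\infty a(\xi)\cos(\xi s+\varphi(\xi))\,d\xi,\qquad a\ge0,\qquad A:=\int_1^\infty\xi^{n+1}a(\xi)\,d\xi\le\frac{C8^M}{\tau}\le8^M.$$

We replace the integral by a finite sum using Maurey's sampling method (Pisier, 1981). Draw $\xi_1,\dots,\xi_\nu$ independently with density $\xi^{n+1}a(\xi)/A$, and put

$$v(s)=\frac A\nu\sum_{i=1}^\nu\xi_i^{-n-1}\cos(\xi_is+\varphi(\xi_i)).$$

Then $v\in W_\nu$ and $\|v^{(n+1)}\|\le8^M$. For $l=0$ and $l=n$, the value $v^{(l)}(s)$ is an average of $\nu$ independent variables in $[-A,A]$ with mean $v_0^{(l)}(s)$. By Hoeffding's inequality, it deviates from this mean by more than one with probability at most $2\exp(-\nu/(2A^2))$.

Apply this to $v(0)$, and to $v^{(n)}$ on the grid of step $8^{-M}$ in $[-t,0]$. Since $\nu\ge128^M\ln t$, the probability of any such deviation is at most

$$4t\,8^M\exp(-2^{M-1}\ln t)<1.$$

Hence some $v\in W_\nu$ has $v(0)\ge\chi(0)\tau^n-2$ and $|v^{(n)}|\le3$ on the grid. The bound on $v^{(n+1)}$ gives $\|v^{(n)}\|_{[-t,0]}\le4$. Therefore $S(t,\nu)\ge cM^n$, which completes the proof of Theorem 5.

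Thus a polynomial time suffices to filter within a factor of order $\ln^n(e+\nu)$ of the limit, for all amplitudes. A factor independent of $\nu$ requires exponential time.

## 6. EXAMPLE

Take the plant studied in (Furtat and Nekhoroshikh, 2016):

$$(p^4+q_3p^3+q_2p^2+q_1p+q_0)z=u+f,\qquad\|f\|\le1,$$

$$-1\le q_3\le0.1,\qquad|q_2|\le2,\qquad|q_1|\le3,\qquad|q_0|\le1.$$

The noise used there has frequencies $500$, $10^3$ and $10^4$, so let $\omega=500$. Assumptions A1 and A2 hold.

For $v\in W$, relation (5) gives $\|Qv-v^{(n)}\|\le\eta\|v^{(n)}\|$, where $\eta=\sum_{i<n}|q_i|\kappa_{n-i}\omega^{i-n}$. If $\eta<1$, it follows that

$$\frac{\kappa_n}{(1+\eta)\omega^n}\le\beta(Q)\le\frac{\kappa_n}{(1-\eta)\omega^n}.$$

Here $\kappa_1=\pi/2$, $\kappa_2=\pi^2/8$, $\kappa_3=\pi^3/24$ and $\kappa_4=5\pi^4/384$, so $\eta<3.2\cdot10^{-3}$. Every plant of the family therefore has

$$2.02\cdot10^{-11}<\beta(Q)<2.04\cdot10^{-11}.$$

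By Theorem 3, one controller achieves (3) with $\delta=2.04\cdot10^{-11}$ for the whole family and all noises (2). By Theorem 4(a), no controller achieves $\delta=2.02\cdot10^{-11}$, even for one known plant. The family contains $Q=p^4$, so by Theorem 4(b) no linear controller achieves any finite $\delta$.

The simulation in the cited paper gives an error of about $0.014$ with moderate gains. The figure above is the limit for unrestricted gains and transients.

## 7. CONCLUSION

Under A1 and A2, the best steady-state accuracy against a bounded disturbance and multi-sinusoidal high-frequency noise is $\beta(Q)\|f\|$. The noise enters this limit only through the lower bound on its frequencies, and neither parametric uncertainty nor an unknown disturbance bound increases it. Improving on zero control uniformly in the noise amplitude requires a nonlinear controller.

The controller given here stores its past measurements, optimizes over frequencies, and applies finitely many large test steps. Its transients depend on the noise amplitude, and its gains grow as $\varepsilon_0\to0$. We leave open how closely a controller of fixed dimension can approach the limit, and what the limit is for nonminimum-phase plants.
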